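\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How to Rent GPUs on a Budget:\\ A Direct Proof for Concave Speedups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Renting GPUs on a Budget: A Direct Proof}
\institute{}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:intro}

A training job in the cloud finishes sooner when it is given more GPUs, but it
typically uses them less efficiently and so costs more. Li, Berg, Mukhopadhyay
and Harchol-Balter~\cite{li2024rent} studied this tradeoff for a stream of jobs
and a limit on long-run spending. Their main theorem says that, when speedups
are concave, it is optimal to start every job at once on a number of GPUs
determined by its type alone. The theorem has since become the basis of a
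cluster scheduler~\cite{li2026boa}, and it supplies the lower bound in a mean
field analysis of fixed-size clusters~\cite{li2026mean}. This paper gives a
simpler proof.

\vspace{3mm}
\noindent\textbf{The Problem.}
The proof in~\cite{li2024rent} is an exchange argument. It takes an optimal
policy, removes its queueing, and then repeatedly replaces two unequal
allocations by their average. The later proof
in~\cite[Appendix~A]{li2026boa} follows the same plan, and we know of no other.
Carrying out this plan requires an optimal policy to start from. It also
requires a passage to the limit over infinitely many exchanges, since changing
finitely many jobs does not move a long-run average. Finally, one has to show
that spending counted per job agrees with spending counted per hour, a step
whose proof is omitted in~\cite{li2024rent}. We would like a short, complete
argument that never modifies a policy.

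\vspace{3mm}
\noindent\textbf{Our Model.}
We work in the model of~\cite{li2024rent}. There are $M$ job types. With
probability~1, type-$i$ jobs have a long-run arrival rate $\lambda_i$ and a
long-run average size $\E[X_i]$, both finite constants. No independence is
assumed. We write $\lambda=\sum_i\lambda_i>0$, $\rho_i=\lambda_i\E[X_i]$ and
$\rho=\sum_i\rho_i$.

At each moment, a job in the system either waits or runs on a real number
$k\ge1$ of GPUs, called its \emph{width}. A policy may vary widths over time in
any measurable way. A type-$i$ job of width $k$ does work at rate $s_i(k)$, and
it leaves when the work done equals its size. Each \emph{speedup function}
$s_i$ is continuous, nondecreasing and concave on $[1,\infty)$. Size is
measured as running time on one GPU, so $s_i(1)=1$. (This convention is
implicit in the stability condition of~\cite{li2024rent} and explicit
in~\cite{li2026mean}.)

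The \emph{response time} $T_j\in[0,\infty]$ is the time that job $j$ spends in
the system. Let $n(t)$ count the arrivals in $[0,t]$, and let
$S(t)=\sum_{j\le n(t)}T_j$. Let $K(u)$ be the number of GPUs rented at time
$u$, which is at least the sum of the widths in use. The mean response time and
the time-average spending are
\[
  \E[T]=\lim_{t\to\infty}\frac{S(t)}{n(t)}
  \qquad\text{and}\qquad
  \bar B=\lim_{t\to\infty}\frac1t\int_0^tK(u)\,du .
\]
A policy must keep $\bar B\le b$, where the budget $b$ satisfies the stability
condition
\begin{equation}
  \rho<b. \label{eq:stable}
\end{equation}

We mean concavity in the usual sense, which is what the proof
in~\cite{li2024rent} uses and what~\cite{li2026boa} assumes. The condition
printed under that name in~\cite{li2024rent} says only that $s_i(k)/k$ is
nonincreasing. With that condition in place of concavity the theorem is false;
see Remark~\ref{rem:concave}.

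\vspace{3mm}
\noindent\textbf{Our Results.}
We prove the theorem of~\cite{li2024rent} in this model by bounding every
policy directly. We stop the policy at a large time, add one dummy job of each
type, and apply Jensen's inequality once per type. The resulting average widths
are a feasible point of the optimization problem that defines the optimal
policy. No optimal policy is assumed to exist, queueing needs no separate
treatment, and nothing is iterated. We also need neither duality nor a convex
reformulation. The bound applies to offline policies, and to policies whose
long-run averages do not converge.

The ingredients have familiar sources. The time-averaged width appears, for two
allocations, in~\cite[Lemma~1]{li2024rent}, and the same use of convexity is
classical in speed scaling~\cite{yao1995}. Bounding an arbitrary policy by
inserting its time averages into a static optimization problem is standard in
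network control~\cite{neely2006}, and has been used for moldable jobs in loss
systems~\cite{ghanbarian2024}. Our Lemma~\ref{lem:work} is a rate stability
statement in the tradition of sample-path proofs of Little's
law~\cite{stidham1974}. The dummy jobs are a scheduling version of the usual
device of mixing with a strictly feasible point. Our contribution is to combine
these ideas into a replacement for the exchange argument.

\section{Results and Analysis}
\label{sec:analysis}

We first recall two definitions from~\cite{li2024rent}.

\begin{definition}[Fixed width policy]
The \emph{fixed width} policy with widths $k_1,\dots,k_M\ge1$ runs each
type-$i$ job on $k_i$ GPUs from its arrival to its completion, and rents no
other GPUs.
\end{definition}

\begin{definition}[The policy $\pi^*$]
Let
\begin{equation}
  V=\inf\left\{\,\sum_{i=1}^M\frac{\rho_i}{s_i(k_i)}\ :\
     \sum_{i=1}^M\frac{\rho_ik_i}{s_i(k_i)}\le b,\quad
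     k_1,\dots,k_M\ge1\right\}.
  \label{eq:opt}
\end{equation}
Given a minimizer $(k_1^*,\dots,k_M^*)$ of~\eqref{eq:opt}, we write $\pi^*$ for
the fixed width policy with these widths.
\end{definition}

By~\eqref{eq:stable}, the point $(1,\dots,1)$ is feasible, so $V$ is finite. As
in~\cite{li2024rent}, speaking of $\pi^*$ presupposes a minimizer. Our lower
bound, Lemma~\ref{lem:lower}, holds whether or not there is one.

\begin{theorem}[$\pi^*$ is optimal~\cite{li2024rent}]
\label{thm:main}
In the model of Section~\ref{sec:intro}, with concave speedup functions and
$\rho<b$, the following holds with probability~1. The policy $\pi^*$ has
$\bar B\le b$ and $\E[T]=V/\lambda$, and every policy with $\bar B\le b$,
online or offline, has
\[
  \liminf_{t\to\infty}\frac{S(t)}{n(t)}\ \ge\ \frac V\lambda .
\]
\end{theorem}

\noindent\textbf{Outline of our proof:}
Section~\ref{sec:offline} deals with a single sample path. There we find how
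much work a policy does by time $t$ (Lemma~\ref{lem:work}), compare the time
and cost of that work with those of a single width (Lemma~\ref{lem:jensen}),
and deduce the lower bound (Lemma~\ref{lem:lower}). Section~\ref{sec:online}
checks that $\pi^*$ attains the bound.

\subsection{The offline problem}
\label{sec:offline}

Let $A_i(t)$ be the total size of the type-$i$ jobs that arrive in $[0,t]$. By
our assumptions, almost every sample path satisfies
\begin{equation}
  n(t)/t\to\lambda
  \qquad\text{and}\qquad
  A_i(t)/t\to\rho_i\quad\text{for all }i.
  \label{eq:path}
\end{equation}
Fix such a path and any policy, which may know the whole path in advance. Let
$W_i(t)$ be the type-$i$ work done during $[0,t]$, including work on unfinished
jobs. We first show that a policy with finite mean response time keeps up with
the arriving work.

\begin{lemma}[Work done]
\label{lem:work}
If $t\to\infty$ along a sequence on which $S(t)/t$ is bounded, then
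$W_i(t)/t\to\rho_i$ for every $i$.
\end{lemma}

\begin{proof}
A type-$i$ job that arrives at time $a\ge1$ has size at most
$A_i(a)-A_i(a-1)$, which is $o(a)$ by~\eqref{eq:path}. Hence the largest size
$m(t)$ among the arrivals in $[0,t]$ is $o(t)$.

Fix $\delta\in(0,1)$. A job that arrives by time $(1-\delta)t$ and is
unfinished at time $t$ contributes at least $\delta t$ to $S(t)$, so there are
at most $S(t)/(\delta t)=O(1)$ such jobs. Therefore
\[
  A_i\bigl((1-\delta)t\bigr)-\frac{S(t)}{\delta t}\,m(t)
  \ \le\ W_i(t)\ \le\ A_i(t).
\]
After division by $t$, the two bounds tend to $(1-\delta)\rho_i$ and $\rho_i$.
Now let $\delta\to0$. \qed
\end{proof}

The next lemma is our only use of concavity.

\begin{lemma}[Average width]
\label{lem:jensen}
Suppose that finitely many type-$i$ jobs together do $w>0$ units of work, using
$g<\infty$ GPU-hours, and that their running times sum to $h<\infty$. Then
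$k=g/h$ satisfies
\[
  k\ge1,\qquad \frac{w}{s_i(k)}\le h,\qquad \frac{wk}{s_i(k)}\le g .
\]
\end{lemma}

\begin{proof}
Averaged over the $h$ hours of running time, the width is $g/h=k\ge1$ and the
work rate is $w/h$. Jensen's inequality gives $w/h\le s_i(k)$, that is,
$w/s_i(k)\le h$. Multiplying by $k$ gives the last inequality. \qed
\end{proof}

Applied directly to the interval $[0,t]$, these lemmas give widths that meet
the constraint in~\eqref{eq:opt} up to an error of $o(1)$. To meet it exactly,
we add a little work at width~1, which by~\eqref{eq:stable} costs strictly less
than its share of the budget.

\begin{lemma}[Lower bound]
\label{lem:lower}
If $\limsup_{t\to\infty}\frac1t\int_0^tK(u)\,du\le b$, then
$\liminf_{t\to\infty}S(t)/t\ge V$.
\end{lemma}

\begin{proof}
Let $L=\liminf_{t\to\infty}S(t)/t$. We may assume that $L<\infty$, and we may
ignore types with $\rho_i=0$, which contribute nothing to~\eqref{eq:opt}. Fix
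$\eps>0$, and let $t\to\infty$ along a sequence on which $S(t)/t\to L$.

The service given during $[0,t]$ takes at most $S(t)=Lt+o(t)$ hours of running
time, and at most $\int_0^tK(u)\,du\le bt+o(t)$ GPU-hours. For each type $i$,
add to these totals a dummy job, run on one GPU, of size
\[
  (1+\eps)\rho_it-W_i(t).
\]
By Lemma~\ref{lem:work} this size is $\eps\rho_it+o(t)$, which is positive for
large $t$. The dummy jobs thus add $\eps\rho t+o(t)$ to both totals, and they
bring the type-$i$ work to exactly $(1+\eps)\rho_it$. Applying
Lemma~\ref{lem:jensen} to each type and summing, we obtain widths
$k_i=k_i(t)\ge1$ with
\begin{align}
  (1+\eps)\,t\sum_i\frac{\rho_i}{s_i(k_i)}
     &\ \le\ (L+\eps\rho)\,t+o(t), \label{eq:time}\\
  (1+\eps)\,t\sum_i\frac{\rho_ik_i}{s_i(k_i)}
     &\ \le\ (b+\eps\rho)\,t+o(t). \label{eq:cost}
\end{align}
Since $\rho<b$, the right side of~\eqref{eq:cost} is less than $(1+\eps)bt$ for
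large $t$. The widths are then feasible in~\eqref{eq:opt}, so the sum
in~\eqref{eq:time} is at least $V$. Hence $(1+\eps)V\le L+\eps\rho$, and
letting $\eps\to0$ gives $V\le L$. \qed
\end{proof}

\subsection{Returning to the online problem}
\label{sec:online}

\begin{proof}[of Theorem~\ref{thm:main}]
The policy $\pi^*$ is online, because its widths do not depend on the sample
path. With probability~1 the path satisfies~\eqref{eq:path}, and then under
$\pi^*$,
\[
  \frac{S(t)}{t}=\sum_i\frac{A_i(t)}{t}\cdot\frac{1}{s_i(k_i^*)}
  \ \longrightarrow\ V .
\]
Thus $\E[T]=V/\lambda$, and Lemma~\ref{lem:work} applies to $\pi^*$ along every
sequence $t\to\infty$. Each unit of type-$i$ work costs $k_i^*/s_i(k_i^*)$
GPU-hours, so
\[
  \frac1t\int_0^tK(u)\,du=\sum_i\frac{W_i(t)}{t}\cdot\frac{k_i^*}{s_i(k_i^*)}
  \ \longrightarrow\ \sum_i\frac{\rho_ik_i^*}{s_i(k_i^*)}\ \le\ b .
\]
On the same path, Lemma~\ref{lem:lower} and $n(t)/t\to\lambda$ show that every
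policy with $\bar B\le b$ has $\liminf_{t\to\infty}S(t)/n(t)\ge V/\lambda$.
\qed
\end{proof}

\begin{remark}
\label{rem:concave}
Concavity cannot be replaced by the condition that $s_i(k)/k$ is nonincreasing.
The function $s(k)=\max\{1,k/2\}$ meets that condition and is continuous and
nondecreasing. Take a single type with this speedup, let a job of size~1 arrive
at each positive integer time, and set $b=3/2$. Since $k/s(k)=\min\{k,2\}$, the
feasible widths in~\eqref{eq:opt} are $1\le k\le3/2$, and each gives
$\E[T]=1$. However, running the jobs alternately on one GPU and on four GPUs
gives $\bar B=(1+2)/2=b$ and $\E[T]=(1+\frac12)/2=\frac34$.
\end{remark}

\section{Conclusion}

For concave speedups and a budget above the load, the optimality of $\pi^*$
follows from a count of unfinished work and Jensen's inequality. The proof also
explains why favoring short jobs cannot help. The lower bound sees only the
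total work, running time and GPU-hours of each type, and a single width per
type attains it.

\end{document}
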